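# THE NUMBER OF SUBPROBLEMS NEEDED WHEN SOME CONSTRAINTS ARE PENALIZED AND THE REST ARE PRICED

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex program with $m$ constraints is accessed through subproblems alone. Each subproblem may combine linear prices with any convex penalty on $r<m$ linear combinations of the constraints, chosen afresh at every iteration. For normalized programs and accuracy $\epsilon\le(32m)^{-2}$, the worst-case number of subproblems that a deterministic method needs to find the optimal value is of order $(m-r)\ln(1/\epsilon)$. Keeping one fixed set of $r$ constraints in every subproblem is therefore optimal up to a constant factor. If $m-r$ exceeds a constant and $\epsilon$ is below a fixed power of $1/m$, randomization saves at most a factor of order $\ln m$. Under the same conditions, even quadratic programs require order $m-r$ subproblems to approximate the multipliers.

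---

Consider the nonlinear programming problem (NLP)

$$\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \text{ for } i=1,\dots,m,\qquad x\in X, \tag{1}$$

with $f$ concave and $g_1,\dots,g_m$ and $X$ convex. Generalized Programming [5] prices every constraint and obtains one column from each Lagrangian subproblem. Murphy [14] replaced the Lagrangian by a penalty function on a few constraints, and let the master program select those constraints at each iteration. Partial Lagrangian relaxation [9] and surrogate constraints [11] also treat part of the constraint system nonlinearly.

Such subproblems are harder than Lagrangian ones, and the hope is that far fewer of them are needed. If each subproblem enforces half of the constraints exactly, and the half is chosen well, one might expect a number of iterations that hardly depends on $m$. We show that in the worst case, at high accuracy, this does not happen. A penalty on $r$ constraints, or on $r$ combinations of them, is worth no more than removing $r$ constraints from the master once and for all. The next section states the results. Comments and the two proofs follow it.

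## Statement of the Results

Write $g=(g_1,\dots,g_m)$, let $f^*$ be the optimal value of NLP, and let

$$L(\mu)=\sup_{x\in X}\,[f(x)-\mu\cdot g(x)]. \tag{2}$$

We call NLP *normalized* if:

- $X$ is closed, and $f$ and $g$ are continuous;
- for every $\mu$ in the cube $[0,1]^m$, the Lagrangian in (2) has compact upper level sets and $|L(\mu)|\le1$;
- $f^*$ is the minimum of $L$ on the cube.

**Definition 1** A *penalty of rank at most $r$* is a closed proper convex function on $\mathbb R^m$ of the form

$$P(y)=\lambda\cdot y+P_0(By), \tag{3}$$

where $B$ is an $r\times m$ matrix. A *call* specifies such a penalty and poses the subproblem

$$\underset{x\in X}{\text{maximize}}\quad f(x)-P(g(x)). \tag{4}$$

The reply is a maximizer $x$ with its column $(f(x),g(x))$. When one exists, the reply also contains a multiplier vector $\mu\in\partial P(g(x))$ for which $x$ attains (2).

A method learns about NLP only through calls. It has unlimited memory and computing power, and it may choose $\lambda$, $B$ and $P_0$ from all earlier replies. If a call has several correct replies, any of them may be given. Randomized methods are assumed to be measurable. Throughout, $0\le r<m$ and

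$$k=m-r .$$

**Theorem 2** Let $\epsilon\le(32m)^{-2}$. Every deterministic method that finds $f^*$ to within $\epsilon$ for all normalized programs makes at least $k\ln(1/\epsilon)/144$ calls on some such program. Conversely, $\lceil 3k\ln(2/\epsilon)\rceil$ calls suffice, with the same $r$ constraints enforced in every call.

In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 3** Let $k\ge C$ and $\epsilon\le m^{-C}$. Every randomized method that finds $f^*$ to within $\epsilon$ with probability at least $2/3$, for all normalized programs, makes in the worst case at least

$$c\,k\,\frac{\ln(1/\epsilon)}{\ln m}\ \text{ calls}. \tag{5}$$

**Theorem 4** Let $k\ge C$. Consider normalized programs with $X=\mathbb R^m$, $g(x)=x$, optimal solution $x=0$, and $f$ a strictly concave quadratic whose Hessian has condition number at most $m^C$. Every randomized method that finds $\mu$ with $L(\mu)\le f^*+m^{-C}$, with probability at least $2/3$ for all these programs, makes at least $ck$ calls in the worst case. Conversely, $k+2$ calls give the exact multipliers.

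## Comments on the Results

With $r=0$, a call is a subproblem of Generalized Programming. Murphy's barrier, quadratic and exponential subproblems are calls whose rank is the number of selected constraints. Taking $P_0$ to be the indicator of an orthant gives partial Lagrangian relaxation when the rows of $B$ are unit vectors, and surrogate constraints otherwise. The theorems cover every rule for choosing among these.

Finding $f^*$ is a weak demand. A restricted master whose value is within $\epsilon$ of $f^*$ meets it. So does an $\epsilon$-optimal multiplier vector, after one more call. One can also rewrite the hard programs so that a new variable is maximized over the region below the graph of $f$. The lower bounds of Theorems 2 and 3 then apply to finding a feasible $\epsilon$-optimal point.

There is a dual reading. By Lemma 5 below, a call minimizes $L$, plus any known convex function, exactly over an affine subspace of dimension $r$. The theorems therefore also bound the number of exact subspace minimizations needed to minimize a convex function. In this form Theorem 4 concerns positive definite linear systems. It applies to block coordinate and sketching methods [10] that retain only the solution and gradient from each block solve, even when a block contains half of the variables.

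For $r=0$ the order $m\ln(1/\epsilon)$ is due to Nemirovski and Yudin [15]; see [1] for randomized methods. Lower bounds are also known for searches in the span of earlier gradients [6], for proximal steps on the terms of a sum [16], and for sparse projection oracles [8]. I know of none that allows exact minimization over arbitrary subspaces of dimension proportional to $m$. The usual proofs hide a few directions from the method. A random subspace of dimension $m/2$ has a large projection on every one of them.

The closest work is that of Braverman, Hazan, Simchowitz and Woodworth [2] on matrix-vector products with a Wishart matrix. We take two ideas from them. The unexplored Schur complement is again Wishart, and its least eigenvalue can be compared with that of the whole matrix. The first property fails here, because the point returned by a subproblem itself depends on the hidden matrix. Each call multiplies the conditional density by a determinant, as in the Kac–Rice formula. The main work is to show that order $k$ such determinants cannot move the density far from the singular matrices. The hiding of finer scales inside coarser ones follows [15], and the freezing of constraints in the deterministic proof follows Lovett and Meka [12].

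The results have three limitations:

- They concern high accuracy only.
- I have not determined whether the factor $\ln m$ in (5) can be removed.
- The hard programs have $m$ variables and $m$ binding constraints. Changing the selected constraints does help when there are few variables, as in Clarkson's algorithm [4].

## Proof of the Deterministic Bounds

For the upper bound, enforce the first $r$ constraints and price the other $k$ by $\lambda\in[0,1]^k$. The value of (4) is a convex function of $\lambda$. It lies between $f^*$ and $L(0,\lambda)$, so its values are in $[-1,1]$, and its minimum is $f^*$. The negative of the last $k$ components of $g(x)$ is a subgradient. After $t$ calls, the center of gravity method has error at most $2(1-1/e)^{t/k}$ [3, Theorem 2.1]. This gives the stated number of calls.

All the lower bounds are proved by constructing the dual function. A star on a convex function denotes its conjugate.

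**Lemma 5** Let $\varphi$ be a finite convex function on $\mathbb R^m$ with $\varphi(\mu)/|\mu|\to\infty$ as $|\mu|\to\infty$. Suppose that $|\varphi|\le1$ on the cube and that $\varphi$ has a global minimizer there. Put

$$X=\mathbb R^m,\qquad g(x)=x,\qquad f(x)=\min_\mu\,[\varphi(\mu)+\mu\cdot x]. \tag{6}$$

This program is normalized, with $L=\varphi$ and $f^*=\min\varphi$. The replies to the penalty $P$ are given by

$$-x\in\partial\varphi(\mu),\qquad x\in\partial P^*(\mu),\qquad f(x)=\varphi(\mu)+\mu\cdot x . \tag{7}$$

Thus $\mu$ minimizes $\varphi+P^*$. The domain of $P^*$ lies in an affine subspace of dimension at most $r$.

*Proof* We have $f(x)=-\varphi^*(-x)$, which is finite, and hence $L=\varphi$. The upper level sets of the Lagrangian are compact because $\varphi$ is finite. If $\mu^*\ge0$ minimizes $\varphi$, then for $x\le0$ we have $f(x)\le\varphi(\mu^*)=f(0)$.

The two inclusions in (7) say that $x$ attains (2) and that $\mu\in\partial P(x)$. Together they make $x$ optimal in (4). They can be satisfied because $\varphi+P^*$ has a minimizer and $\varphi$ is finite. Finally, $P^*$ is infinite outside $\lambda+\operatorname{range}B^T$. ∎

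We call this affine subspace the *flat* of the call.

**Lemma 6** Let $\ell$ be a positive integer and $E$ a subspace of dimension at least $2\ell$. Let $u_1,u_2,\dots$ be finitely many vectors with $\sum|u_s|^2\le\ell^2$. Then $E$ contains a unit vector $e$ with $|e\cdot u_s|\le1$ for all $s$.

*Proof* Maximize $\ell|e|^2-\sum(e\cdot u_s)^2$ over $e\in E$, subject to $|e|\le1$ and all $|e\cdot u_s|\le1$. The maximum is nonnegative. If $|e|<1$ at a maximizer, fewer than $\ell$ of the constraints are therefore tight. The subspace of $E$ orthogonal to the tight $u_s$ then has dimension greater than $\ell$. By the trace bound, it contains a unit vector $e'$ with $\sum(e'\cdot u_s)^2<\ell$. The objective is strictly convex along $e'$, and both directions are feasible. This contradicts maximality. ∎

*Proof of the lower bound in Theorem 2* Let $\ell=\max(1,\lfloor k/6\rfloor)$, so that $\ell\ge k/12$. We reply to $J$ rounds of $\ell$ calls each. Round $j$ has the parameters

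$$a_j=\frac{20^{1-j}}{2\sqrt m},\qquad \rho_j=\frac{20^{1-j}}{4\sqrt\ell},\qquad R_j=2\rho_j\sqrt\ell,\qquad v_j=\frac{a_j\rho_j}2 . \tag{8}$$

It also has a center $\nu_j$, where $\nu_1$ is the center of the cube.

We build $\varphi$ as a maximum of pieces, starting with $(|\mu-\nu_1|^2-\frac14)/m$. At the beginning of round $j$ we add the *wall*

$$\frac{a_j}{\sqrt\ell}\,\big(|\mu-\nu_j|-R_j\big). \tag{9}$$

When call $t$ is made in round $j$, we add the *cut*

$$v_j+a_j\,e_t\cdot(\mu-\nu_j). \tag{10}$$

Here $e_t$ is a unit normal to the flat of the call, with its sign chosen so that (10) is at least $v_j$ on the flat. We then reply by (7), using the maximum of the pieces present. Let $\mu_t$ be the multiplier vector returned and $\varphi_t$ the value of this maximum at $\mu_t$. Thus $\varphi_t\ge v_j$.

The normals of one round will be orthonormal. With $D_j$ their sum, we set $\nu_{j+1}=\nu_j-\rho_jD_j$. Then $|\nu_{j+1}-\nu_j|=R_j/2$. Hence the balls of radius $R_j$ about $\nu_j$ are nested, and they lie in the cube.

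It remains to choose $e_t$. For each call $s$ of an earlier round $i<j$, put

$$u_s=\frac{2a_j(\mu_s-\nu_j)}{\varphi_s},\qquad h_s=2^{i-j}e_s,\qquad\text{and let}\quad H=\sum_s h_sh_s^T .$$

The wall of round $i$ gives

$$|\mu_s-\nu_j|\le \frac{\sqrt\ell}{a_i}\varphi_s+2R_i=\frac{\sqrt\ell}{a_i}(\varphi_s+8v_i)\le\frac{9\sqrt\ell}{a_i}\,\varphi_s .$$

Therefore $|u_s|\le18\sqrt\ell\,20^{i-j}$ and $\sum|u_s|^2\le\ell^2$. Also $\operatorname{tr}H\le\ell/3$.

Let $D$ be the sum of the normals already chosen in round $j$. If $\ell\ge2$, we require $e_t$ to be orthogonal to

(a) $e_s$ and $\mu_s-\nu_j$ for the earlier calls $s$ of round $j$;

(b) $HD$, and the eigenvectors of $H$ with eigenvalue greater than 1;

(c) every $h_s$ with $|h_s\cdot D|\ge1$.

By (b), each call raises $D^THD$ by at most 1, so (c) involves at most $\ell$ vectors. There are at most $4\ell$ conditions in all, and the normals to the flat form a space of dimension at least $6\ell$. Lemma 6 therefore lets us require as well that

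$$|e_t\cdot u_s|\le1\quad\text{for all calls } s \text{ of earlier rounds}. \tag{11}$$

By (c), a product $h_s\cdot D$ stops changing once its absolute value reaches 1. So at the end of the round,

$$|e_s\cdot D_j|\le 2\cdot2^{j-i}\quad\text{for } s \text{ in round } i<j. \tag{12}$$

If $\ell=1$, every unit normal satisfies (11) and (12).

No later piece exceeds $\varphi_s$ at $\mu_s$. For a cut of the same round this follows from (a). For a cut of a later round, (11) bounds its value by $v_j+\varphi_s/2\le\varphi_s$. A later wall is at most the positive part of an earlier one, because the balls are nested and $a_j$ decreases. Hence the subgradient used in each reply remains a subgradient, and every reply remains correct.

At $\nu_{J+1}$ the first piece and all the walls are nonpositive. By (12), a cut of round $i$ has there a value at most

$$v_i-a_i\rho_i\Big(1-\sum_{d\ge1}2\cdot10^{-d}\Big)<0 .$$

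Finally add the constant piece $\tau$, where $\tau$ is either $0$ or $v_J$. In both cases $0\le\varphi\le1$ on the cube, all the replies are correct, and $\min\varphi=\tau$. So $J\ell$ calls do not suffice if $\epsilon<v_J/2$.

We have $v_J/2\ge400^{1-J}/(32m)$, so we may take $J=\lceil\log_{400}(1/(32m\epsilon))\rceil$. For $\epsilon\le(32m)^{-2}$ this gives $J\ell\ge k\ln(1/\epsilon)/144$. ∎

## Proof of the Randomized Bounds

The instances will be drawn at random, so we may fix the random choices of the method. We first analyze one hidden quadratic.

Let $n=m+1$, and write $z=(z_0,\bar z)\in\mathbb R^n$. Let $A$ be a random positive definite $n\times n$ matrix with density proportional to $e^{-\operatorname{tr}A/2}$. This is the Wishart law with $n+1$ degrees of freedom.

A *probe* is a function $\Psi(z,s)=\Gamma(z)+h(z,s)$ with these properties:

- $\Gamma$ is closed, proper and convex. Its domain lies in a flat of dimension at most $r$ within $\{z_0=1\}$.
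- $h$ is smooth and nondecreasing in $s$, and $h(z,s)-\sigma|z|^2$ is convex for some $\sigma>0$.

The reply to the probe is $(z,Az)$, where $z$ minimizes $\Psi(z,z^TAz/2)$. Probes may depend on earlier replies.

The reply is defined for every positive semidefinite $A$. By strong convexity it is unique and is a locally Lipschitz function of $A$. With $w=Az$, $s=z\cdot w/2$ and $\theta=\partial h/\partial s\ge0$, it is characterized by

$$(-\theta w,\ \theta)\in\partial\Psi(z,s). \tag{13}$$

This condition involves $A$ only through $w$. Consequently,

$$\text{if } A' \text{ is positive semidefinite and } A'z=Az, \text{ then } A' \text{ gives the same reply.} \tag{14}$$

Let $Z_t$ be the span of the first $t$ points returned, and let $U_t=Z_t^\perp$. Let $S_t$ be the Schur complement, which vanishes on $Z_t$ and satisfies

$$u^TS_tu=\min_{\zeta\in Z_t}\,(u+\zeta)^TA(u+\zeta)\qquad\text{for } u\in U_t .$$

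The matrix $N_t=A-S_t$ is positive semidefinite and is determined by the replies. By (14), the positive definite matrices that give these replies are exactly the matrices $N_t+S$ with $S$ positive definite on $U_t$ and zero on $Z_t$.

Let $F_t$ be the projection on $U_{t-1}$ of the direction space of the $t$-th flat. For a subspace $F$, let $(S|F)^{-1}$ be the inverse of the quadratic form $S$ restricted to $F$, extended by zero on $F^\perp$.

**Lemma 7** Given the first $t$ replies, $S_t$ has density proportional to

$$e^{-\operatorname{tr}S_t/2}\,p_1\cdots p_t \tag{15}$$

on the positive definite matrices on $U_t$. Each $p_i$ is positive. It is either constant or of the form $\pm\det(C_i-S_{i-1}C_i')$, where the matrices $C_i,C_i'$ are determined by the first $i$ replies. For $\xi\in U_i$, the derivative of $\ln p_i$ in the direction $\xi\xi^T$ lies between $0$ and $\xi^T(S_{i-1}|F_i)^{-1}\xi$.

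*Proof* We use induction on $t$. Fix the first $t-1$ replies, and write $N,S,U,F$ for $N_{t-1},S_{t-1},U_{t-1},F_t$. Let $u$ be the projection on $U$ of the new point $z$. If $u=0$ for one $S$, then (14) shows that the reply is the same for all $S$, and we take $p_t=1$. Assume otherwise.

Put $a=Su/\sqrt{u^TSu}$. Then $aa^Tz=Sz$, so $N+aa^T$ gives the same reply as $N+S$. The reply and $a$ thus determine each other.

For any $a\in U$, let $z(a)$ be the point returned for $N+aa^T$. Let $u(a)$ be its projection on $U$, and let $y(a)=(a\cdot u(a))\,a$. These functions are locally Lipschitz, and hence differentiable almost everywhere. We need only consider $a$ with $a\cdot u(a)>0$. By (14), the matrices leading to such an $a$ are exactly the positive definite solutions of

$$S\,u(a)=y(a). \tag{16}$$

Take orthonormal coordinates in $U$, and consider those $a$ for which $u_j(a)$ is the first nonzero coordinate of $u(a)$. Let $S'$ denote the entries of $S$ outside row and column $j$. For fixed $S'$, equation (16) gives column $j$ as a locally Lipschitz function of $a$. This function is one-to-one where $S$ is positive definite and $a\cdot u(a)>0$, since $S$ determines $a$ there. Differentiation of (16) gives

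$$(dS)\,u=M\,da,\qquad M=Dy-S\,Du .$$

The linear map from the change in column $j$ to $(dS)u$ is triangular, with determinant $u_j^{\dim U}$. By the area formula [7] and Fubini's theorem, Lebesgue measure on $S$ becomes

$$|\det M|\;|u_j|^{-\dim U}\,da\,dS' .$$

Given $a$, the previous density is therefore multiplied by $p_t=|\det M|$. Both $S'$ and $S_t$ are affine coordinates on the solutions of (16), so (15) follows.

Now fix a point of differentiability $a$ and a positive definite solution $S$ of (16). Take a direction $da$ for which $\xi=M\,da$ is orthogonal to $u$. Since $w=Nz+y$, we have

$$dw=A\,dz+\xi,\qquad ds=\tfrac12(w\cdot dz+z\cdot dw)=w\cdot dz .$$

Apply the strong monotonicity of $\partial\Psi$ to (13) at $a$ and at $a+\eta\,da$. Divide by $\eta^2$ and let $\eta\to0$. This gives

$$2\sigma|dz|^2\le-dz\cdot d(\theta w)+ds\,d\theta=-\theta\,dz\cdot(A\,dz+\xi).$$

Either $dz=0$ or $\theta>0$. In both cases,

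$$du^TS\,du\le dz^TA\,dz\le-\xi\cdot du . \tag{17}$$

If $\xi=0$, then $dz=0$ and hence $dy=0$. This means $(a\cdot u)\,da+(da\cdot u)\,a=0$. Taking the product with $u$ gives $da\cdot u=0$, and then $da=0$. Thus $M$ is invertible, and $\det M$ has constant sign on the convex set of positive definite solutions of (16).

For $\xi\in U_t$, take $da=M^{-1}\xi$. The derivative of $\ln p_t$ in the direction $\xi\xi^T$ is $-\xi^TDu\,M^{-1}\xi=-\xi\cdot du$. Since $du\in F$, inequality (17) gives

$$0\le-\xi\cdot du\le-2\xi\cdot du-du^TS\,du\le\xi^T(S|F)^{-1}\xi .\qquad∎$$

**Lemma 8** There is an absolute constant $C_0$ such that, for $t\le k/2$,

$$E\operatorname{tr}(S_t|F_{t+1})^{-1}\le C_0\,m/k .$$

*Proof* Condition on the first $t$ replies, and let $e$ be a unit vector of $F=F_{t+1}$. Choose an orthonormal basis of $U_t$ whose first $j=\dim F$ vectors span $F$, the $j$-th being $e$. Write $S_t=GG^T$ with $G$ lower triangular and with positive diagonal. Then

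$$e^T(S_t|F)^{-1}e=G_{jj}^{-2}.$$

In the Jacobian of this factorization [13, Theorem 2.1.9], $G_{jj}$ appears with the exponent

$$K=\dim U_t-j+1\ge k+2-t\ge k/2+2 .$$

Changing column $j$ of $G$ changes only one rank-one term of $S_t$. Each determinant in Lemma 7 is therefore a polynomial of degree at most 2 in $G_{jj}$. Given the other entries of $G$, the variable $\omega=G_{jj}/\sqrt k$ has density proportional to

$$\omega^Ke^{-k\omega^2/2}p(\omega),$$

where $p$ is a polynomial of degree at most $k$ that is positive for $\omega>0$.

For a complex number $\zeta$, the geometric mean of $|\omega-\zeta|$ over $[1,2]$ is at least $1/(2\exp(1))$. It is also at least the distance from $\zeta$ to $[1,2]$. Hence it is at least $|\omega'-\zeta|/12$ for every $\omega'\in[0,1]$. Multiplying over the roots of $p$ and using Jensen's inequality, we get

$$\max_{[0,1]}p\le12^k\int_1^2p .$$

For $\eta\le10^{-4}$ it follows that

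$$\Pr(\omega\le\eta)\le\eta^{K+1}\,12^k\exp(2k)\le\eta^3\,(89\sqrt\eta)^k\le\eta^3 .$$

So $E\,\omega^{-2}$ is at most an absolute constant $C_0$. Summing over an orthonormal basis of $F$ proves the lemma. ∎

Let $\alpha_1\le\dots\le\alpha_n$ be the eigenvalues of $A$, and let $v=(v_0,\bar v)$ be a unit eigenvector for $\alpha_1$. Put

$$\Lambda=10^6n^2,\qquad\delta=\Lambda^{-2},\qquad\kappa=\Lambda^{-4}.$$

Call $A$ *regular* if

$$\alpha_1\le\kappa,\qquad\alpha_2\ge1/\Lambda,\qquad\alpha_n+\kappa\le\Lambda,\qquad v_0^2\ge1/\Lambda. \tag{18}$$

**Lemma 9** There is an absolute constant $c_0>0$ with the following property. Let $T=\lfloor c_0k\rfloor\ge1$, and condition $A$ on being regular. Then, with probability at least $0.97$, every nonzero $z\in Z_T$ satisfies $z^TAz>\delta|z|^2$.

*Proof* We begin with the unconditioned law. Write $S_T=S^\circ+\beta I$ on $U_T$, where $\beta$ is the least eigenvalue of $S_T$. The pair $(S^\circ,\beta)$ parametrizes the positive definite matrices by translation along $I$. Given the replies and $S^\circ$, the variable $\beta>0$ therefore has a density

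$$\pi(\beta)\propto e^{-\beta\dim U_T/2}\,p(\beta),$$

with $p$ a polynomial. Summing the derivative bounds of Lemma 7 over an orthonormal basis of $U_T$ gives

$$0\le p'/p\le\sum_{i\le T}\operatorname{tr}(S_{i-1}|F_i)^{-1}.$$

The left inequality gives $\pi(\beta)\ge\pi(0)e^{-n\beta/2}$. Also

$$\pi(0)=-\int_0^\infty\pi'=\tfrac12\dim U_T-\int_0^\infty(p'/p)\,\pi .$$

Taking expectations and using Lemma 8, we obtain

$$\Pr(\beta\le\kappa)\ge\kappa e^{-n\kappa/2}\Big(\frac{n-T}2-\frac{C_0Tm}{k}\Big)\ge0.99\,\frac{n\kappa}2, \tag{19}$$

provided $c_0$ is small enough.

The same parametrization with no probes shows that $\alpha_1$ is exponential with rate $n/2$ and is independent of $A-\alpha_1I$. Always $\beta\ge\alpha_1$. Hence, given $\alpha_1\le\kappa$, each of the events $\beta>\kappa$ and $\alpha_1\le\kappa/101$ has probability at most $0.01$.

The eigenvalue density of $A$ is proportional to $e^{-\sum\alpha_i/2}\prod_{i<j}(\alpha_j-\alpha_i)$. So the differences $\alpha_i-\alpha_1$, $i\ge2$, are distributed as the eigenvalues of an $m\times m$ Wishart matrix with $m+3$ degrees of freedom. Their sum has mean $m(m+3)$, and the sum of their reciprocals has mean $m/2$ [13, Chapter 3]. The vector $v$ is independent of them and of $\alpha_1$ and has a uniformly distributed direction, so $\Pr(v_0^2<1/\Lambda)\le\sqrt{n/\Lambda}$. By Markov's inequality, given $\alpha_1\le\kappa$, the matrix is regular with probability at least $0.99$.

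Given regularity, we therefore have $\beta\le\kappa$ and $\alpha_1>\kappa/101$ with probability at least $0.97$. Suppose that both hold. There are a unit vector $u\in U_T$ and a vector $\zeta\in Z_T$ such that $w=u+\zeta$ satisfies $w^TAw\le\kappa$ and $Aw\perp Z_T$. From $\alpha_1|w|^2\le\kappa$ we get $|\zeta|<10$.

Suppose that a unit vector $z\in Z_T$ had $z^TAz\le\delta$. For $y=\eta_1z+\eta_2w$ we have

$$|y|^2=|\eta_1z+\eta_2\zeta|^2+\eta_2^2 .$$

This gives $\eta_2^2\le|y|^2$ and $\eta_1^2\le101|y|^2$. Hence $y^TAy\le(101\delta+\kappa)|y|^2$ on a two-dimensional subspace. This contradicts $\alpha_2\ge1/\Lambda$. ∎

*Proof of Theorem 3* Let $A_1,\dots,A_J$ be independent, each conditioned on being regular. Put

$$\rho_j=\Lambda^{-4j},\qquad\gamma_j=\Lambda^{-12j},\qquad b_j=\gamma_j\delta/4 .$$

Let $\nu_1$ be the center of the cube, and let $\nu_{j+1}=\nu_j+\rho_j\bar v/v_0$, where $v$ is the eigenvector of $A_j$. With $z=(1,(\mu-\nu_j)/\rho_j)$, define

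$$Q_j(\mu)=z^T(A_j+\kappa I)z,\qquad q_j=\gamma_jQ_j-b_j . \tag{20}$$

By (18), all the centers lie in the cube, and $|\nu_i-\nu_{j+1}|\le\Lambda^{-3}\rho_j$ for $i>j$. Put $\Delta=(\mu-\nu_{j+1})/\rho_j$, so that $z=v/v_0+(0,\Delta)$. The distance from $z$ to the line through $v$ is at least $|v_0||\Delta|$. Hence

$$\Lambda^{-2}|\Delta|^2\le Q_j(\mu)\le4\Lambda^{-3}+2\Lambda|\Delta|^2,\qquad Q_j(\mu)\le\Lambda\Big(1+\frac{|\mu-\nu_j|^2}{\rho_j^2}\Big). \tag{21}$$

Fix a smooth convex function $\psi$ with $\psi(y)=\max(y,0)$ for $|y|\ge1$, and let

$$M_b(y_1,y_2)=y_2+b\,\psi\big((y_1-y_2)/b\big).$$

This function is convex and nondecreasing in each argument. It lies between $\max(y_1,y_2)$ and $\max(y_1,y_2)+b$, and it equals the maximum when $|y_1-y_2|\ge b$. Adding a number to both arguments adds it to $M_b$, so $M_b$ preserves strong convexity. Define

$$\varphi_1=q_1,\qquad\varphi_j=M_{b_j}(\varphi_{j-1},q_j),\qquad\varphi=\max(\varphi_J,\tau), \tag{22}$$

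where $\tau$ is $0$ or $b_J$, each with probability $1/2$.

By (21), $Q_j(\nu_{J+1})\le\delta/8$, and so $q_j(\nu_{J+1})\in[-b_j,-b_j/2]$ for all $j$. By induction, $\varphi_j(\nu_{J+1})=q_j(\nu_{J+1})<0$. Hence $\min\varphi=\tau$, attained in the cube. The last inequality of (21) shows that $0\le\varphi\le1$ on the cube, and $\varphi\ge q_1$ grows quadratically. So Lemma 5 applies.

We next show that

$$Q_j(\mu)\ge\delta\quad\text{implies}\quad\varphi=\varphi_j\text{ in a neighborhood of }\mu. \tag{23}$$

Suppose $Q_j(\mu)\ge\delta$, that is, $\Lambda\sqrt{Q_j}\ge1$. For $i>j$, (21) gives $|\mu-\nu_i|\le2\Lambda\rho_j\sqrt{Q_j}$, and then

$$Q_i\le5\Lambda^3\Lambda^{8(i-j)}Q_j .$$

Therefore

$$q_i+b_i=\gamma_iQ_i\le\tfrac14\gamma_jQ_j<\tfrac34\gamma_jQ_j\le q_j\le\varphi_j .$$

Also $q_j\ge3b_j>\tau$. None of the later operations in (22) changes the function near $\mu$, which proves (23).

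Now follow the method in stages, adding arbitrary calls if it stops. In stage $j$, regard $A_1,\dots,A_{j-1}$ as known, and compute replies from $\varphi_j$. Minimizing $\varphi_j+P^*$ is a probe of $A_j$. To see this, let $\Gamma$ be $P^*$ written in the variable $z$, and let

$$h(z,s)=M_{b_j}\Big(\varphi_{j-1}(\nu_j+\rho_j\bar z)+(z_0-1)^2,\ \ \gamma_j(2s+\kappa|z|^2)-b_j\Big).$$

For $j=1$, take $h$ to be the second argument alone. The pair $(z,A_jz)$ determines the reply (7) for $\varphi_j$.

Accept the reply if $z^TA_jz>\delta|z|^2$. By (23) it is then also the unique reply for $\varphi$. The stage ends after $T$ accepted replies, or at the first reply that is not accepted. In the second case the same call is passed to the next stage.

Everything that happens before stage $j$ depends only on $A_1,\dots,A_{j-1}$. By Lemma 9, each stage has $T$ accepted replies with probability at least $0.97$. By Markov's inequality, at least half of the stages do so with probability at least $0.94$. In that event the first $\lfloor JT/2\rfloor$ replies do not depend on $\tau$. If $\epsilon<b_J/2$, a method that makes at most $JT/2$ calls therefore errs with probability at least $0.47$.

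Finally, $b_J=\Lambda^{-12J-2}/4$, and $\Lambda\le m^{24}$ for $m\ge2$. When $\epsilon\le m^{-C}$, we can thus take $J$ of order $\ln(1/\epsilon)/\ln m$. When $k\ge C$, $T$ is of order $k$. This proves (5). ∎

*Proof of Theorem 4* Apply Lemma 5 to $\varphi=q_1$. Its Hessian has condition number at most $\Lambda/\kappa=\Lambda^5$, and the same is true of $f$. Since $\min Q_1\le\delta/8$, inequality (21) places the minimizer of $\varphi$ within $\rho_1$ of $\nu_2$, in the interior of the cube. So $x=0$ is optimal.

Suppose that the method makes at most $T-1$ calls. Treat its output $\mu$ as one more probe, with $\Gamma$ the indicator of that point. By Lemma 9, with probability at least $0.97$ we have $Q_1(\mu)>\delta$. Then

$$L(\mu)-f^*>\tfrac78\gamma_1\delta\ge m^{-C}$$

for a suitable $C$. This proves the lower bound.

For the upper bound, impose $x_1=\dots=x_r=0$ and price the other $k$ constraints. The last $k$ coordinates of the maximizer are an invertible affine function of the $k$ prices, and $k+1$ calls determine this function. One more call, at the prices that give $x=0$, returns the optimal multipliers. ∎

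## References

(1) Braun, G., Guzmán, C. and Pokutta, S., "Lower Bounds on the Oracle Complexity of Nonsmooth Convex Optimization via Information Theory," *IEEE Transactions on Information Theory*, Vol. 63 (2017).

(2) Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B., "The Gradient Complexity of Linear Regression," *Conference on Learning Theory*, 2020.

(3) Bubeck, S., "Convex Optimization: Algorithms and Complexity," *Foundations and Trends in Machine Learning*, Vol. 8 (2015).

(4) Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, Vol. 42 (1995).

(5) Dantzig, G., *Linear Programming and Extensions*, Princeton University Press, 1963.

(6) Drori, Y. and Taylor, A. B., "Efficient First-Order Methods for Convex Minimization: A Constructive Approach," *Mathematical Programming*, Vol. 184 (2020).

(7) Evans, L. C. and Gariepy, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

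(8) Garber, D., "Complexities of Weak Proximal Oracle Methods for Composite Convex Optimization," arXiv:2609.24423, 2026.

(9) Geoffrion, A. M., "Lagrangean Relaxation for Integer Programming," *Mathematical Programming Study*, Vol. 2 (1974).

(10) Gower, R. M. and Richtárik, P., "Randomized Iterative Methods for Linear Systems," *SIAM Journal on Matrix Analysis and Applications*, Vol. 36 (2015).

(11) Greenberg, H. J. and Pierskalla, W. P., "Surrogate Mathematical Programming," *Operations Research*, Vol. 18 (1970).

(12) Lovett, S. and Meka, R., "Constructive Discrepancy Minimization by Walking on the Edges," *SIAM Journal on Computing*, Vol. 44 (2015).

(13) Muirhead, R. J., *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

(14) Murphy, F. H., "A Column Generation Algorithm for Nonlinear Programming," Discussion Paper No. 20, Graduate School of Management, Northwestern University, 1972.

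(15) Nemirovski, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

(16) Woodworth, B. and Srebro, N., "Tight Complexity Bounds for Optimizing Composite Objectives," *Advances in Neural Information Processing Systems*, Vol. 29 (2016).
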